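# Termination Modes for the Compositional Semantics of CHR: Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabbrielli and Meo gave Constraint Handling Rules (CHR) an and-compositional trace semantics which captures data sufficient answers. They suggested that adding termination modes to the traces would also capture qualified answers.

We study how many modes this takes when composition does not depend on the program, as their definition requires. Two modes suffice for single-headed programs. For two-headed propositional programs, with only the built-ins true and false, no finite set of modes suffices, whatever the composition operator.

We prove sharper bounds when composition and observation work trace by trace, as in the original semantics. Propositional programs with $n\ge2$ predicates and at most $h\ge2$ heads need $h^{\Theta(n)}$ modes. With one predicate the number is $2^{(\log h)^{\Theta(1)}}$ and $h^{o(1)}$. For every class of unguarded programs whose heads are function-free, connected and of one size $h\ge2$, it is $\sqrt{2N}+O(1)$, where $N$ counts the different sets of final configurations in the class.

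## 1. Introduction

CHR [Frühwirth 1998] is a committed-choice language whose rules rewrite multisets of constraints. A rule can have several atoms in its head, so a conjunction may be able to move when neither conjunct can. This is the main obstacle to computing the meaning of a goal from the meanings of its parts.

Gabbrielli and Meo [2006], continuing [Delzanno et al. 2005], overcame it by letting a goal assume the missing atoms of a head. Their traces are combined by an operator which does not depend on the program. The resulting semantics is correct for *data sufficient answers*, which come from computations that fail or consume all user-defined atoms.

A constraint solver usually stops with some user-defined atoms left. Its results are then *qualified answers*. Capturing these is the first problem listed in the conclusions of Gabbrielli and Meo. A trace does not say whether its last configuration can still move, and they propose to supply this information by termination modes. In trace models of concurrent logic languages [de Boer and Palamidessi 1990], a few fixed modes, such as success, failure and deadlock, serve this purpose.

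Multiple heads change the situation. Under the rule $a,b\Leftrightarrow\mathtt{false}$, the goals $a$ and $b$ are both stuck, but their conjunction is not. The composition operator sees the remaining atoms and does not see the rules. The modes of each conjunct can depend on the rules, but not on the other conjunct. So there are three pieces of data, and each of three parties lacks one of them. This is the number-on-the-forehead model of Chandra, Furst and Lipton [1983].

We show that no fixed finite set of modes captures qualified answers, even for two-headed propositional programs and arbitrary program-independent operators (Theorem 5.2). For operators which work trace by trace, the least number of modes is as follows.

| Programs | Number of modes | Result |
|---|---|---|
| Single-headed | at most $2$ | Proposition 3.3 |
| Any class of $h$-linked programs with $N$ sets of final configurations | $\sqrt{2N}+O(1)$ | Theorem 4.5 |
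| Propositional, $n\ge2$ predicates, at most $h\ge2$ heads | $h^{\Theta(n)}$ | Theorem 4.8 |
| Propositional, one predicate, at most $h$ heads | between $2^{\Omega((\log h)^{1/600})}$ and $2^{O(\sqrt{\log h})}$ | Theorem 4.10 |

Here $h$-linked means that the rules are unguarded and that each head has exactly $h\ge2$ atoms, has only variables as arguments, and is connected by shared variables.

There are two brute-force ways to define modes: each of two traces carries half of a description of the program, or each trace guesses the entire final goal. The second and third rows show that the first is optimal for linked programs and that the second is optimal for propositional programs, up to a constant factor in the length of a mode. The last row is an exception, where a construction based on Behrend's spheres beats both.

Section 2 recalls the trace semantics. Section 3 adds modes to it and gives the brute-force constructions. Section 4 proves the last three rows of the table, and Section 5 treats arbitrary operators. Section 6 discusses related work and open questions. Two combinatorial lemmas are proved in the Appendix.

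## 2. Preliminaries

We follow [Gabbrielli and Meo 2006] and use the numbering of its arXiv version. A *goal* is a finite multiset of user-defined atoms and built-in constraints, the latter interpreted by a theory CT. A comma denotes multiset union, $a^x$ denotes $x$ copies of $a$, and $[q]=\{1,\dots,q\}$.

A *program* is a finite set of rules $H\Leftrightarrow C\mid B$. The head $H$ is a non-empty multiset of user-defined atoms, the guard $C$ is built-in, and the body $B$ is a goal. A rule with guard $\mathtt{true}$ is *unguarded* and is written $H\Leftrightarrow B$. A *denial* is a rule $H\Leftrightarrow\mathtt{false}$. As in the source, propagation rules are simulated by rules of this form.

We write $\mathrm{Prop}(n,h)$ for the class of unguarded programs over $n$ fixed nullary predicates whose heads have at most $h$ atoms. For this class, goals use the same predicates, and the only built-in constraints and stores are $\mathtt{true}$ and $\mathtt{false}$.

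A *configuration* $\langle A,c\rangle$ consists of a goal and a built-in store. When $c$ is satisfiable there are two kinds of step.

- A built-in constraint moves from the goal to the store. This step makes no assumption.
- A rule $H\Leftrightarrow C\mid B$, renamed apart, replaces a non-empty $U\subseteq A$ by $B$ and adds $H=(U,K)$ to the store. This requires $CT\models c\to\exists_{Fv(H)}(H=(U,K)\wedge C)$. The multiset $K$ of user-defined atoms is the *assumption* of the step.

Ordinary execution consists of the steps with empty assumption.

**Definition 2.1 [Qualified answers].** A configuration $\langle A,c\rangle$ is *final* for $P$ if $c$ is unsatisfiable or no ordinary step is possible. The set of these configurations is $F_P$. A multiset $A$ of user-defined atoms is *$P$-stuck* if $\langle A,\mathtt{true}\rangle\in F_P$.

The set $\mathcal{QA}_P(G)$ consists of the formulas $\exists_{-Fv(G)}(A\wedge c)$ such that ordinary execution leads from $\langle G,\mathtt{true}\rangle$ to $\langle A,c\rangle\in F_P$. The answer is $\mathtt{false}$ when $c$ is unsatisfiable.

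**Definition 2.2 [Traces].** The set $\mathcal S_P(G)$ consists of the sequences
$$\langle c_1,K_1,H_1,d_1\rangle\cdots\langle c_\ell,K_\ell,H_\ell,d_\ell\rangle\,\langle c,\emptyset,A,c\rangle\qquad(\ell\ge0)$$
which record $\ell$ steps leading from the goal $G$ to the goal $A$. Step $i$ starts from the store $c_i$, assumes $K_i$ and produces the store $d_i$. The environment may strengthen the store between tuples. The multiset $H_i$ is the part of the $i$-th goal that is never rewritten later.

The trace *ends in* $\langle A,c\rangle$. It is *closed* if it starts from $\mathtt{true}$, makes no assumption, and its store is never changed by the environment.

Definition 3.3 of the source adds conditions on fresh variables. They are vacuous when $\ell=0$ or when there are no variables, and ordinary executions satisfy them. Thus the closed traces of $G$ end in exactly the configurations reachable from $\langle G,\mathtt{true}\rangle$. To obtain $\mathcal{QA}_P(G)$ it suffices to know which of these are final.

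We write $\sigma_1\parallel\sigma_2$ for the composition of the sets $\{\sigma_1\}$ and $\{\sigma_2\}$. It is formed by interleaving the two traces and cancelling assumptions against atoms that are never rewritten. It does not depend on the program. It does refer to the variables of the two initial goals, and we allow every operator below to refer to these goals too. We use only the following facts.

**Theorem 2.3** [Gabbrielli and Meo 2006, Definitions 4.1 and 4.2, Theorem 4.6].

1. $\mathcal S_P(G_1,G_2)$ is the union of the sets $\sigma_1\parallel\sigma_2$ with $\sigma_i\in\mathcal S_P(G_i)$.
2. If $\sigma\in\sigma_1\parallel\sigma_2$, the three traces have the same last store, and the steps of $\sigma$ interleave those of $\sigma_1$ and $\sigma_2$, with some assumed atoms cancelled. The last goal of $\sigma$ is the union of the other two last goals, minus one matching atom for each cancelled atom.

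## 3. Traces with termination modes

The original semantics composes sets of traces pair by pair and reads answers from single traces. We keep these two features and put no other restriction on the modes. In particular, a trace may carry several modes, and nothing has to be computable.

**Definition 3.1 [Mode systems].** A *mode system* for a class $\mathcal P$ of programs consists of a set $M$ of modes and of sets
$$\mathcal T_P(G)\subseteq\mathcal S_P(G)\times M,\qquad \mathrm{Comp}(\sigma_1,m_1,\sigma_2,m_2,\sigma)\subseteq M,\qquad \mathrm{Acc}(\sigma)\subseteq M.$$
The functions Comp and Acc do not depend on the program. For every $P\in\mathcal P$ the following must hold.

- **(M1)** $(\sigma,m)\in\mathcal T_P(G_1,G_2)$ if and only if there are $(\sigma_i,m_i)\in\mathcal T_P(G_i)$, $i=1,2$, with $\sigma\in\sigma_1\parallel\sigma_2$ and $m\in\mathrm{Comp}(\sigma_1,m_1,\sigma_2,m_2,\sigma)$.
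- **(M2)** A closed trace $\sigma\in\mathcal S_P(G)$ ends in $F_P$ if and only if $(\sigma,m)\in\mathcal T_P(G)$ for some $m\in\mathrm{Acc}(\sigma)$.

The system is *single-valued* if each trace of each goal carries exactly one mode. The least size of $M$ over all mode systems for $\mathcal P$ is $\mathrm{modes}(\mathcal P)$. We also put $N(\mathcal P)=|\{F_P:P\in\mathcal P\}|$.

Condition (M1) is and-compositionality, and (M2) gives correctness for qualified answers. Our constructions of mode systems use the following observation.

**Lemma 3.2.** Suppose that sets $\nu_P(\sigma)\subseteq M$ satisfy
$$\nu_P(\sigma)=\bigcup\{\mathrm{Comp}(\sigma_1,m_1,\sigma_2,m_2,\sigma): m_1\in\nu_P(\sigma_1),\ m_2\in\nu_P(\sigma_2)\}\tag{1}$$
whenever $\sigma_i\in\mathcal S_P(G_i)$ and $\sigma\in\sigma_1\parallel\sigma_2$. Then $\mathcal T_P(G)=\{(\sigma,m):\sigma\in\mathcal S_P(G),\ m\in\nu_P(\sigma)\}$ satisfies (M1).

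**Proof.** By Theorem 2.3(1), the traces of $G_1,G_2$ are exactly those that have a decomposition. By (1), each decomposition of $\sigma$ produces exactly the modes in $\nu_P(\sigma)$. ∎

**Proposition 3.3 [Upper bounds].**

1. The class of all programs has a mode system whose modes are goals.
2. $\mathrm{modes}(\mathrm{Prop}(n,h))\le(h+1)^n$.
3. If $N(\mathcal P)\le\binom k2$, then $\mathrm{modes}(\mathcal P)\le k+1$, and $\mathcal P$ has a single-valued system with $2N(\mathcal P)$ modes.
4. The single-headed programs have a single-valued system with two modes.

**Proof.** We apply Lemma 3.2. Let $\sigma$ end in $\langle A,c\rangle$.

(1) Put $\nu_P(\sigma)=\{R:\langle R,c\rangle\in F_P\}$. Two equal modes compose to that mode, and unequal modes compose to nothing. Equation (1) holds because the three last stores coincide. Take $\mathrm{Acc}(\sigma)=\{A\}$.

(2) Restrict the previous construction to multisets $R$ of user-defined atoms with all multiplicities at most $h$. If $c=\mathtt{false}$, accept every mode. Otherwise, if $A$ contains a built-in, accept nothing. In the remaining case accept the multiset obtained from $A$ by cutting each multiplicity down to at most $h$. It includes the same heads as $A$.

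(3) Assign distinct two-element sets $e(F)\subseteq[k]$ to the different sets $F=F_P$. Let $\nu_P(\sigma)$ be $e(F_P)$, together with a further mode $\checkmark$ if $\langle A,c\rangle\in F_P$. Only $\checkmark$ is accepted. If $\{m_1,m_2\}=e(F)$, composition returns $e(F)$, together with $\checkmark$ if $\langle A,c\rangle\in F$. Other pairs return nothing. For the single-valued system, the mode is $F_P$ together with the truth value of $\langle A,c\rangle\in F_P$. Composition recomputes this value, and acceptance reads it.

(4) Single-headed rules make no assumptions. So the last goal of a composition is the union of the two last goals, and its last configuration is final exactly when both of theirs are. The mode is one bit recording finality, composed by conjunction. ∎

## 4. Lower bounds and optimality

Fix a mode system. For a multiset $A$ of user-defined atoms, let $\iota_A=\langle\mathtt{true},\emptyset,A,\mathtt{true}\rangle$ be its closed trace with no steps, and put
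$$\mu_P(A)=\{m:(\iota_A,m)\in\mathcal T_P(A)\}.$$
The lower bounds of this section use only these traces.

**Lemma 4.1.** Let $A$ and $B$ be multisets of user-defined atoms.

1. The set $\mu_P(A,B)$ is determined by $A$, $B$, $\mu_P(A)$ and $\mu_P(B)$.
2. There is a relation $R(A,B)\subseteq M\times M$, independent of $P$, such that $A,B$ is $P$-stuck if and only if $R(A,B)$ meets $\mu_P(A)\times\mu_P(B)$.

**Proof.** By Theorem 2.3(1), $\iota_{A,B}$ arises from a trace of $A$ and a trace of $B$. By Theorem 2.3(2), any such traces have no steps and have store $\mathtt{true}$. Hence they are $\iota_A$ and $\iota_B$, and (M1) gives
$$\mu_P(A,B)=\bigcup\{\mathrm{Comp}(\iota_A,m,\iota_B,m',\iota_{A,B}):m\in\mu_P(A),\ m'\in\mu_P(B)\}.$$
This proves (1). Let $R(A,B)$ consist of all $(m,m')\in M\times M$ for which $\mathrm{Comp}(\iota_A,m,\iota_B,m',\iota_{A,B})$ meets $\mathrm{Acc}(\iota_{A,B})$. Then (2) follows from (M2). ∎

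**Remark 4.2.** One could weaken (M2) and ask only that the accepted closed traces yield the right set of answers. For programs made of denials, this still forces (M2) on each $\iota_A$. If $A$ is stuck, then $\iota_A$ is its only closed trace and must be accepted. If not, its only answer is $\mathtt{false}$, so $\iota_A$ must be rejected. The lower bounds of Theorems 4.8 and 4.10 use only denials, so they also hold under the weaker condition. Programs made of denials are terminating and confluent.

### 4.1 Programs with shared variables

In this subsection we assume that CT has a model with at least two elements.

**Definition 4.3 [Linked programs].** Let $h\ge2$. A multiset of atoms is *connected* if joining the atoms that share a variable gives a connected graph. A program is *$h$-linked* if its rules are unguarded and each head is a connected multiset of exactly $h$ atoms whose arguments are variables. The bodies are arbitrary.

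For instance, the antisymmetry rule $leq(X,Y),leq(Y,X)\Leftrightarrow X=Y$ forms a 2-linked program.

**Lemma 4.4.** Let $P$ and $Q$ be $h$-linked.

1. If $F_P\not\subseteq F_Q$, then some head of $Q$ is $P$-stuck.
2. Consider multisets of user-defined atoms which have only variables as arguments and share no variables with one another. If each is $P$-stuck, so is their union.

**Proof.** (1) Take $\langle A,c\rangle\in F_P\setminus F_Q$. Then $c$ is satisfiable, and some head $H$ of $Q$ matches some $U\subseteq A$ under $c$. Suppose that $H$ is not $P$-stuck. A head $H'$ of $P$ then matches the whole of $H$ under $\mathtt{true}$, since both have $h$ atoms. Composing the two matches shows that $H'$ matches $U$ under $c$, a contradiction.

(2) Suppose that a head matches a part $U$ of the union under $\mathtt{true}$. Two positions with the same variable in the head carry variables $X,Y$ in $U$ with $CT\models X=Y$. So $X$ and $Y$ are the same variable. Hence $U$ is connected and lies within one of the multisets, a contradiction. ∎

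The next theorem applies to every class of linked programs, and not only to a worst case.

**Theorem 4.5 [Linked programs].** Fix $h\ge2$. Let $\mathcal P$ be a non-empty class of $h$-linked programs with $N=N(\mathcal P)$ finite, and let $k$ be the least positive integer with $\binom k2\ge N$. Then
$$k-1\le\mathrm{modes}(\mathcal P)\le k+1 .$$
A single-valued system needs at least $N$ modes. If $N(\mathcal P)$ is infinite, no finite set of modes suffices.

**Proof.** The upper bound is Proposition 3.3(3). The last statement follows from the lower bound by passing to finite subclasses.

For the lower bound, let $M$ be finite. Choose $P_1,\dots,P_N\in\mathcal P$ with distinct sets $F_1,\dots,F_N$ of final configurations. Whenever $F_i\not\subseteq F_j$, use Lemma 4.4(1) to choose a head $W_{ij}$ of $P_j$ which is $P_i$-stuck.

*The goals.* Put $T=2^{N|M|}$. Consider the graph on $\{0,\dots,T\}^N$ in which two vertices are joined by an edge of direction $i$ if they differ exactly in coordinate $i$.

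For each edge $\{v,w\}$ of direction $i$, and each $j$ with $F_i\not\subseteq F_j$, take a copy of $W_{ij}$ with fresh variables. Split it into two non-empty parts, and give one to $v$ and the other to $w$. Let $A_v$ be the union of the parts given to $v$.

Let $\{v,w\}$ have direction $i$. The goal $A_v,A_w$ consists of the complete copies made for this edge and of proper parts of copies made for other edges. These pieces share no variables. The complete copies are $P_i$-stuck by choice, and the other pieces are $P_i$-stuck because they have fewer than $h$ atoms. By Lemma 4.4(2), and since $W_{ij}$ is a head of $P_j$,
$$A_v,A_w\text{ is }P_i\text{-stuck, and is not }P_j\text{-stuck whenever }F_i\not\subseteq F_j.\tag{2}$$

*The count.* Call $(\mu_{P_1}(A_v),\dots,\mu_{P_N}(A_v))$ the *type* of $v$. There are at most $T$ types. So some type $(\tau_1,\dots,\tau_N)$ is shared by more than $(T+1)^{N-1}$ vertices. For each $i$, two of these vertices, say $v_i$ and $w_i$, agree outside coordinate $i$.

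By (2) and Lemma 4.1 there are $m_i,m_i'\in\tau_i$ with $(m_i,m_i')\in R(A_{v_i},A_{w_i})$. We claim that the $N$ sets $\{m_i,m_i'\}$ are distinct.

Suppose that those of $i$ and $j\ne i$ coincide. Since $F_i\ne F_j$, we may assume $F_i\not\subseteq F_j$. Both $m_i$ and $m_i'$ lie in
$$\tau_j=\mu_{P_j}(A_{v_i})=\mu_{P_j}(A_{w_i}).$$
By Lemma 4.1, $A_{v_i},A_{w_i}$ is $P_j$-stuck, contrary to (2).

The set $M$ has $\binom{|M|+1}2$ subsets of size one or two. Therefore $|M|+1\ge k$. In a single-valued system $m_i=m_i'$, and so $|M|\ge N$. ∎

**Example 4.6.** Take $n$ unary predicates and the $s=\binom{n+h-1}h$ denials
$$p_{i_1}(X),\dots,p_{i_h}(X)\Leftrightarrow\mathtt{false}.$$
A program made of these rules is described by $s$ bits, and $N=2^s$. An optimal mode takes $s/2+O(1)$ bits. If each trace has just one mode, that mode is as long as the description of the program.

### 4.2 Propositional programs

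Without variables we cannot make independent copies of a head, and we use a covering argument instead.

**Lemma 4.7.** Let $Z=(Z_1,\dots,Z_t)$ range over tuples of $q\times q$ matrices with entries $\pm1$, and let $x,y\in[q]^t$. Call $(Z,x,y)$ *positive* if $Z_s(x_s,y_s)=1$ for every $s$. Suppose that the set of positive triples is a union of $k$ sets of the form
$$\{(Z,x,y):f(Z,x)=g(Z,y)=r(x,y)=1\},$$
where $f,g,r$ take values in $\{0,1\}$. Then $k^4\ge(q/32)^t$.

**Theorem 4.8 [Propositional programs].** There is an absolute constant $\varepsilon>0$ such that, for all $n,h\ge2$,
$$h^{\varepsilon n}\le\mathrm{modes}(\mathrm{Prop}(n,h))\le(h+1)^n .$$

**Proof.** The upper bound is Proposition 3.3(2). For the lower bound we distinguish two cases.

**($n<128$).** Consider the $2^{h+1}$ programs made of denials with heads $a^i,b^{h-i}$, where $0\le i\le h$. Any two disagree on whether one of these heads is stuck. By Lemma 4.1(1) and (M2), the pair $(\mu_P(a),\mu_P(b))$ determines which non-empty multisets over $a,b$ are stuck. Hence $2|M|\ge h+1$, which gives $|M|\ge\sqrt h\ge h^{n/256}$.

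**($n\ge128$).** Suppose that we have $2t$ lists of non-empty multisets, $(U_{s,i})_{i\in[q]}$ and $(V_{s,j})_{j\in[q]}$ for $s\in[t]$, such that:

- different lists use disjoint sets of predicates;
- no member of a list is included in another member;
- each union $U_{s,i},V_{s,j}$ has at most $h$ atoms.

Let $P_Z$ contain the denial with head $U_{s,i},V_{s,j}$ whenever $Z_s(i,j)=-1$. Put
$$A_x=(U_{1,x_1},\dots,U_{t,x_t}),\qquad B_y=(V_{1,y_1},\dots,V_{t,y_t}).$$
The head $U_{s,i},V_{s,j}$ is included in $A_x,B_y$ exactly when $i=x_s$ and $j=y_s$. So $A_x,B_y$ is $P_Z$-stuck exactly when $(Z,x,y)$ is positive.

By Lemma 4.1(2), the positive triples are the union, over $(m,m')\in M^2$, of the sets defined by
$$m\in\mu_{P_Z}(A_x),\qquad m'\in\mu_{P_Z}(B_y),\qquad(m,m')\in R(A_x,B_y).$$
Lemma 4.7 gives $|M|^8\ge(q/32)^t$. It remains to choose the lists.

If $h\le2^{12}$, let each list consist of $q=64$ different single atoms, and take $t=\lfloor n/128\rfloor\ge n/256$. Then $|M|\ge2^{n/2048}\ge h^{n/24576}$.

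If $h>2^{12}$, take $q=\lfloor h/2\rfloor+1$ and $t=\lfloor n/4\rfloor\ge n/8$. Give each list its own two predicates $a,b$, and let its $i$-th member be $a^{i-1},b^{q-i}$. The heads have $2(q-1)\le h$ atoms. Since $q/32\ge h/64\ge\sqrt h$, we get $|M|\ge h^{n/128}$.

Thus $\varepsilon=2^{-15}$ works. ∎

### 4.3 One predicate

With a single predicate $a$, finality depends only on the size $z$ of the smallest head: $a^x$ is stuck if and only if $x<z$. Proposition 3.3(3) gives $O(\sqrt h)$ modes. We show that $h^{o(1)}$ modes suffice, although no power of $\log h$ does.

The lower bound rests on the following consequence of the corners theorem of Jaber et al. [2025].

**Lemma 4.9.** Suppose that $[L]^2$ is coloured with $k$ colours, and that no three points $(x,y),(x-e,y),(x,y-e)$ with $e>0$ have the same colour. Then $16k^2\ge\exp(c_0(\log 2L)^{1/600})$, where $c_0>0$ is an absolute constant.

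The upper bound compares digit vectors through their squared distance. This idea goes back to Behrend [1946]. It underlies the protocols of Chandra et al. [1983] and of Linial and Shraibman [2021], and the latter also work with carry vectors.

A protocol, however, is run only once. Condition (M1) requires all the modes of a conjunction to be rebuilt from those of its parts, through arbitrarily many compositions and cancellations. Our construction arranges this without letting the set of modes grow.

**Theorem 4.10 [One predicate].** As $h\to\infty$,
$$2^{\Omega((\log h)^{1/600})}\le\mathrm{modes}(\mathrm{Prop}(1,h))\le2^{O(\sqrt{\log h})}.$$

**Proof.**

**(Lower bound).** Let $P_z$ consist of the denial with head $a^z$, write $\mu_z$ for $\mu_{P_z}$, and put $L=\lfloor(h-1)/2\rfloor$. For $x,y\in[L]$, the goal $a^{x+y}$ is $P_{x+y+1}$-stuck. By Lemma 4.1 we can colour $(x,y)$ with a pair
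$$(m,m')\in R(a^x,a^y)\cap\big(\mu_{x+y+1}(a^x)\times\mu_{x+y+1}(a^y)\big).$$

Suppose that $(x,y)$, $(x-e,y)$ and $(x,y-e)$ all have colour $(m,m')$, with $e>0$. Put $z=x+y-e+1$. The three points give, respectively,
$$(m,m')\in R(a^x,a^y),\qquad m'\in\mu_z(a^y),\qquad m\in\mu_z(a^x).$$
So $a^{x+y}$ is $P_z$-stuck, which is false because $z\le x+y$. Now apply Lemma 4.9 with $k=|M|^2$.

**(Upper bound).** Define the *balance* $b(\sigma)\in\mathbb Z$ of a trace as the number of copies of $a$ in its last goal, minus the total number of copies that it assumes. A cancellation lowers both numbers by one. Hence, by Theorem 2.3(2),
$$b(\sigma)=b(\sigma_1)+b(\sigma_2)\quad\text{for }\sigma\in\sigma_1\parallel\sigma_2.\tag{3}$$

*Digits.* Let $d=\lceil\sqrt{\log_2(h+1)}\,\rceil$ and $\beta=2^d$, so that $\beta^d>h$. For $x\in\mathbb Z$, let $\vec x=(x_0,\dots,x_{d-1})$ list the base-$\beta$ digits of $x\bmod\beta^d$, least significant first. Let $\vec x_{>j}$ be this vector with the entries $0,\dots,j$ set to zero.

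For $\kappa\in\mathbb Z^d$, define the vector $v(x,\kappa)$ by
$$v(x,\kappa)_i=x_i-\beta\kappa_i+\kappa_{i-1},\qquad\text{where }\kappa_{-1}=0 .$$
Let $\gamma=\gamma(x,y)\in\{0,1\}^d$ be the vector of carries in the addition of $\vec x$ and $\vec y$. Thus $x_i+y_i+\gamma_{i-1}=(x+y)_i+\beta\gamma_i$, with $\gamma_{-1}=0$. It follows that
$$v(x,\kappa')+v(y,\kappa'')=v(x+y,\ \kappa'+\kappa''-\gamma).\tag{4}$$

*Modes.* A mode is a tuple $(j,e,r,\kappa,s)$, where $\kappa\in\{0,1\}^d$ and the other entries are integers with
$$0\le j<d,\qquad0\le e<\beta,\qquad0\le r<d\beta^2,\qquad|s|<d\beta^2 .$$
There is one further mode $\infty$. The total is at most $2d^3\,2^{6d}+1=2^{O(\sqrt{\log h})}$.

For the empty program put $\nu_P(\sigma)=\{\infty\}$. Otherwise, let $z\le h$ be the size of the smallest head of $P$, and put
$$\nu_P(\sigma)=\Big\{\big(j,\ z_j,\ \|\vec z_{>j}\|^2,\ \kappa,\ \vec z_{>j}\cdot v(b(\sigma),\kappa)\big):\ 0\le j<d,\ \kappa\in\{0,1\}^d\Big\}.$$
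These tuples are modes because the entries of $v(b(\sigma),\kappa)$ lie in $[-\beta,\beta]$.

*Composition.* Let $\gamma=\gamma(b(\sigma_1),b(\sigma_2))$. The modes $(j,e,r,\kappa',s')$ and $(j,e,r,\kappa'',s'')$ compose to
$$(j,\ e,\ r,\ \kappa'+\kappa''-\gamma,\ s'+s''),$$
provided that this tuple is a mode. Two modes $\infty$ compose to $\infty$. All other pairs compose to nothing.

By (3) and (4), modes of $\sigma_1$ and $\sigma_2$ compose only to members of $\nu_P(\sigma)$. Conversely, the member with given $j$ and $\kappa$ is obtained by taking $\kappa'=\kappa$ and $\kappa''=\gamma$. So (1) holds, and Lemma 3.2 gives (M1).

*Acceptance.* Let $\sigma$ end in $\langle A,c\rangle$. If $c=\mathtt{false}$, accept every mode. Otherwise, if $A$ contains a built-in, accept nothing. In the remaining case $A=a^x$. Accept $\infty$, and accept $(j,e,r,\kappa,s)$ when
$$x<\beta^d,\qquad\kappa=0,\qquad x_j<e,\qquad r-2s+\|\vec x_{>j}\|^2=0 .$$

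Condition (M2) is immediate except when $P$ is non-empty and a closed trace $\sigma$ ends in $\langle a^x,\mathtt{true}\rangle$. If $x\ge\beta^d$, this configuration is not final and no member of $\nu_P(\sigma)$ is accepted.

Let $x<\beta^d$. Since $b(\sigma)=x$, a member of $\nu_P(\sigma)$ with $\kappa=0$ has $s=\vec z_{>j}\cdot\vec x_{>j}$. The last test therefore says that $\|\vec z_{>j}-\vec x_{>j}\|^2=0$. So some member is accepted exactly when, for some $j$, the digits of $x$ and $z$ agree above position $j$ and $x_j<z_j$. This means $x<z$, as required. ∎

## 5. Arbitrary composition operators

The general definition of and-compositionality in [Gabbrielli and Meo 2006, Section 3] allows any program-independent operator on whole denotations. Such an operator can gather information from many traces, and can draw conclusions from the absence of a trace. This reduces the number of modes exponentially, but the number remains unbounded.

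**Definition 5.1 [Global mode systems].** A *global mode system* for $\mathcal P$ consists of sets $\mathcal T_P(G)\subseteq\mathcal S_P(G)\times M$ and arbitrary functions $\mathcal C$ and $\mathcal O$, independent of $P$, such that for all $P\in\mathcal P$
$$\mathcal T_P(G_1,G_2)=\mathcal C(\mathcal T_P(G_1),\mathcal T_P(G_2)),\qquad\mathcal{QA}_P(G)=\mathcal O(\mathcal T_P(G)).$$

**Theorem 5.2 [Arbitrary operators].** For $n\ge4$ and $h\ge2$, the least number of modes of a global mode system for $\mathrm{Prop}(n,h)$ lies between $(n-3)/24$ and $n+1$. In particular, no finite set of modes serves all two-headed propositional programs.

**Proof.**

**(Lower bound).** Let $r=\lfloor n/2\rfloor-1$. For $E\subseteq[r]^2$, let $P_E$ consist of the rules
$$g\Leftrightarrow a_i\ \ (i\in[r]),\qquad g'\Leftrightarrow b_j\ \ (j\in[r]),\qquad a_i,b_j\Leftrightarrow\emptyset\ \ ((i,j)\in E).$$
The goal $g,g'$ has the answer $a_i\wedge b_j$ exactly when $(i,j)\notin E$. Hence the $2^{r^2}$ pairs $(\mathcal T_{P_E}(g),\mathcal T_{P_E}(g'))$ are all different.

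Write $t_K=\langle\mathtt{true},K,\emptyset,\mathtt{true}\rangle$. Whatever $E$ is, every trace of $g$ has one of the forms
$$\langle c,\emptyset,g,c\rangle,\qquad t_\emptyset\,\langle c,\emptyset,a_i,c\rangle,\qquad t_\emptyset\,t_{b_j}\,\langle c,\emptyset,\emptyset,c\rangle,$$
with $c\in\{\mathtt{true},\mathtt{false}\}$. The last form does not mention $i$. So the traces of $g$ lie in a fixed set of size $4r+2$, and the same holds for $g'$.

There are therefore at most $2^{(8r+4)|M|}$ pairs of denotations. It follows that
$$|M|\ge\frac{r^2}{8r+4}\ge\frac r{12}\ge\frac{n-3}{24}.$$

**(Upper bound).** Call an atom *visible* for $G$ if it occurs in the last goal of a trace in $\mathcal S_P(G)$ with last store $\mathtt{true}$. Let $\mathcal L_P(G)$ be the set of heads of $P$ that contain a visible atom.

The pair $(\mathcal S_P(G),\mathcal L_P(G))$ is compositional. Indeed, by Theorem 2.3, the traces of $G_1,G_2$ are determined by those of $G_1$ and $G_2$, and an atom visible for the conjunction is visible for one of the conjuncts. So $\mathcal L_P(G_1,G_2)$ consists of the members of $\mathcal L_P(G_1)\cup\mathcal L_P(G_2)$ that contain an atom visible for $G_1,G_2$.

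The pair also determines $\mathcal{QA}_P(G)$. If a closed trace ends in $\langle A,\mathtt{true}\rangle$, this configuration is final exactly when $A$ has no built-in and includes no member of $\mathcal L_P(G)$.

It remains to encode the pair. Take as modes the $n$ atoms and a symbol $*$. Give every trace the mode $*$. If a trace has at least one step, and its last step assumes $K$, give it also every atom $a$ with $(K,a)\in\mathcal L_P(G)$. This encoding depends only on the pair.

The set $\mathcal S_P(G)$ is recovered from the mode $*$. We claim that $\mathcal L_P(G)$ is recovered as the set of all multisets $(K,a)$ recorded by the other modes. Let $H\in\mathcal L_P(G)$ contain the visible atom $a$. Take a derivation which reaches $a$ with store $\mathtt{true}$, and extend it by a step that rewrites $a$ and assumes $H\setminus\{a\}$. The resulting trace has the mode $a$ and records $H$. ∎

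## 6. Conclusions

Termination modes can extend the semantics of Gabbrielli and Meo to qualified answers, but no fixed finite set of them does so for all two-headed programs. When composition works trace by trace, the brute-force constructions are essentially optimal for linked programs and for propositional programs with at least two predicates.

The bounds concern modes attached to these particular traces, under program-independent operators. If the function that reads off answers may inspect the program, it can test the last configuration directly, and no modes are needed.

We know of no earlier bounds on termination modes for CHR. Tacchella [2008] extends the trace semantics to propagation with token stores. Di Giusto, Gabbrielli and Meo [2012] separate single-headed from multi-headed CHR in terms of language encodings, and our results give a separation of a different kind. Letting one trace carry several descriptions of environments in which it is stuck, as in Proposition 3.3, is the idea behind the refusal sets of Brookes, Hoare and Roscoe [1984].

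The combinatorial tools also have precedents. The link between three-party protocols and corners is due to Chandra et al. [1983]. Lemma 4.7 uses the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [1992]. It bounds a cover of a conjunction through the corresponding parity, as Rao and Yehudayoff [2015] do for set disjointness, building on work of Sherstov.

Two quantitative questions remain open. The first is the best constant in the exponent of Theorem 4.8, which we have not tried to optimize. The second is the gap between the exponents $1/600$ and $1/2$ in Theorem 4.10. Our lower bound there uses a single composition, whereas a mode system must support arbitrarily many. It may therefore be possible to reach the exponent $1/2$ without settling the corners problem.

## 7. Appendix

**Proof of Lemma 4.7.** Choose $Z,x,y$ uniformly and independently, and put $\chi(Z,x,y)=\prod_sZ_s(x_s,y_s)$. The positive triples have probability $2^{-t}$.

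Consider one set of the cover, given by $f,g,r$, and let $\delta$ be its probability. Since $\chi=1$ on this set,
$$\delta=\mathbb E\big[f(Z,x)\,g(Z,y)\,r(x,y)\,\chi(Z,x,y)\big].$$
Let $x',y'$ be independent copies of $x,y$, and put
$$\Phi(Z,y,y')=\mathbb E_x\big[r(x,y)\,r(x,y')\,\chi(Z,x,y)\,\chi(Z,x,y')\big].$$
The Cauchy–Schwarz inequality over $(Z,x)$ removes $f$:
$$\delta^2\le\mathbb E_{Z,x}\Big[\big(\mathbb E_y[g(Z,y)\,r(x,y)\,\chi(Z,x,y)]\big)^2\Big]=\mathbb E_{Z,y,y'}\big[g(Z,y)\,g(Z,y')\,\Phi(Z,y,y')\big].$$
A second application, over $(Z,y,y')$, removes $g$. Since $r$ does not depend on $Z$ and is at most $1$,
$$\delta^4\le\mathbb E[\Phi^2]\le\mathbb E_{x,x',y,y'}\Big|\mathbb E_Z\big[\chi(Z,x,y)\,\chi(Z,x,y')\,\chi(Z,x',y)\,\chi(Z,x',y')\big]\Big|.$$

If $x_s\ne x_s'$ and $y_s\ne y_s'$ for some $s$, the entry $Z_s(x_s,y_s)$ occurs exactly once in the product, and the inner expectation vanishes. The probability that there is no such $s$ is at most $(2/q)^t$. Hence $\delta\le(2/q)^{t/4}$.

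The $k$ sets cover the positive triples, so $k\,(2/q)^{t/4}\ge2^{-t}$. Taking fourth powers gives $k^4\ge(q/32)^t$. ∎

**Proof of Lemma 4.9.** We use Theorem 1.1 of [Jaber et al. 2025], which gives an absolute constant $c_0>0$ with the following property. If $\Gamma$ is a finite abelian group and $D\subseteq\Gamma^2$ contains no three points $(x,y),(x+e,y),(x,y+e)$ with $e\ne0$, then
$$|D|\le|\Gamma|^2\exp\big(-c_0(\log|\Gamma|)^{1/600}\big).$$

Our hypothesis excludes only one sign of $e$, so we first apply a symmetrization due to Green. Let $U$ be a colour class with $|U|\ge L^2/k$. The sums of ordered pairs of its points take fewer than $4L^2$ values. So for some point $p$, the set $D=U\cap(p-U)$ has size at least $L^2/(4k^2)$.

The map $u\mapsto p-u$ preserves $D$ and reverses the sign of $e$. Hence $D$ contains no triple of the above form with $e\in\mathbb Z\setminus\{0\}$.

Regard $D$ as a subset of $\mathbb Z_{2L}^2$. Two differences of elements of $[L]$ which are congruent modulo $2L$ are equal, so no new triple appears. The cited theorem gives
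$$\frac{L^2}{4k^2}\le4L^2\exp\big(-c_0(\log2L)^{1/600}\big),$$
which is the required inequality. ∎
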